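# Spatial regret without worst-case disturbances: a short proof of the convex reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial regret compares a distributed controller with an oracle that communicates over a larger graph. For stable networked linear plants and $\mathcal H_2$- or $\mathcal H_\infty$-optimal oracles, Martinelli, Martin, Ferrari-Trecate, and Furieri showed that minimizing the regret in output energy is equivalent to a convex program with a frequency-wise matrix inequality. Their proof builds nearly worst-case disturbances from an eigenvector, all-pass filters, and a shrinking passband. We prove the same theorem without this construction. The regret bound is tested on the positive part of the matrix that should be negative semidefinite, and one trace identity forces that part to vanish. We also give a short direct proof of their well-posedness theorem, which covers these two oracles and, for the regret in peak output, $\mathcal L_1$-optimal ones.

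## I. Introduction

In a networked system, each local controller sees only part of the measurements. Optimal design under this restriction is hard in general [1], but becomes convex for linear controllers with a quadratically invariant information structure [2]. One must then choose an objective. Regret-optimal control measures the excess cost over a benchmark that knows future disturbances [3]. Spatial regret instead uses a causal benchmark, the *oracle*, that has more communication links. It was introduced for finite horizons in [4] and extended to infinite-horizon output feedback in [5].

The main synthesis result of [5], its Theorem 2, is an exact convex reformulation of spatial regret minimization. It rests on two facts: the regret against an optimal oracle is nonnegative [5, Th. 1], and the regret is the peak eigenvalue of a Hermitian function of frequency [5, Lemma 1]. The recent data-driven extension [6] quotes the second fact and adapts the proof of the first.

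Most of the work lies in the second fact. Following the computation of the $\mathcal H_\infty$ norm in [7, Th. 4.3], its proof selects a peak frequency and a complex eigenvector. It then reproduces the phase of each entry with a real all-pass filter, applies an approximately ideal band-pass filter, and lets the bandwidth tend to zero. The frequencies $\pm\pi$ need a separate adjustment.

***Contributions:*** We reprove Theorems 1 and 2 of [5] under their original hypotheses. The regret is at most $\lambda$ exactly when a certain quadratic form, with Hermitian symbol $\mathbf\Pi$, is nonpositive on real disturbances. By time invariance, the form is then nonpositive on real two-sided signals. The columns of the positive part $\mathbf\Pi_+$ are the spectra of such signals, and testing on them gives

$$\int_{-\pi}^{\pi}\operatorname{Trace}\big[\mathbf\Pi_+^3\big]\,d\omega\le 0 .$$

Hence $\mathbf\Pi\preceq0$, which is the constraint of the convex program. No frequency or direction is selected, and no filter is designed. Well-posedness follows by taking a sum or a supremum in the definition of regret.

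The underlying equivalence is classical: it is the positivity criterion for Toeplitz forms [8], [9], and its matrix version is used routinely in control (e.g., [10, Sec. 2.1.1]). We prove it rather than cite it, since it contains the whole difficulty. The familiar proofs localize in frequency, using narrow-band signals as in [7] or long truncated sinusoids as in [11], and must then pass from a complex direction to a real signal. The positive part makes both steps unnecessary. The two devices we use are borrowed. The passage to two-sided signals comes from Toeplitz operator theory [9], and testing against a positive part is the truncation idea familiar from elliptic maximum principles [12]. Our contribution is the proof obtained by combining them. The finite-dimensional approximations and the distributed algorithm of [5] are not treated here.

***Paper organization:*** Section II recalls the setting. Section III states the results and derives the convex program. Section IV gives an example in which no worst-case disturbance exists, and Section V concludes. The Appendix contains the two remaining proofs.

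***Notation:*** We write $\mathcal{RH}_\infty$ for the real-rational, proper, stable transfer matrices, and use boldface for transforms. Let $\Omega:=[-\pi,\pi]$ and $\langle h\rangle:=\frac1{2\pi}\int_\Omega h(e^{j\omega})\,d\omega$. All signals are real, with $\|w\|_2^2:=\sum_t\|w_t\|^2$ and $\|w\|_\infty:=\sup_{t,k}|w_t(k)|$. A *disturbance* is a signal that vanishes for $t<0$. For $\mathbf F\in\mathcal{RH}_\infty$ with impulse response $F(t)$, the zero-state response to $w$ is $Fw$, and

$$\|\mathbf F\|_{\mathcal H_2}^2:=\langle\operatorname{Trace}[\mathbf F^*\mathbf F]\rangle,\qquad \|\mathbf F\|_{\mathcal H_\infty}^2:=\max_{\Omega}\lambda_{\max}(\mathbf F^*\mathbf F),\qquad \|\mathbf F\|_{\mathcal L_1}:=\max_i\sum_{k,t}|F_{ik}(t)|.$$

A function $\mathbf X$ on the unit circle is *conjugate-symmetric* if $\mathbf X(e^{-j\omega})=\overline{\mathbf X(e^{j\omega})}$, where the bar is entrywise. By Plancherel's theorem, the map $w\mapsto\mathbf w=\sum_t w_te^{-j\omega t}$ sends the space $\ell_2(\mathbb Z)$ of real two-sided square-summable signals onto the conjugate-symmetric square-integrable functions, and $\|w\|_2^2=\langle\mathbf w^*\mathbf w\rangle$.

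The *positive part* $M_+$ of a Hermitian matrix $M$ is obtained by replacing its negative eigenvalues with zero. Thus $M_+MM_+=M_+^3\succeq0$, and $M\preceq0$ if and only if $M_+=0$. The map $M\mapsto M_+$ is continuous and commutes with entrywise conjugation, because $\max(x,0)$ is a uniform limit of real polynomials on each bounded interval.

## II. Problem Formulation

Consider a discrete-time plant whose subsystems interact over a directed graph $\mathcal G$:

$$\begin{bmatrix}x_{t+1}\\ z_t\\ y_t\end{bmatrix}=\begin{bmatrix}A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&D_{22}\end{bmatrix}\begin{bmatrix}x_t\\ w_t\\ u_t\end{bmatrix},\qquad x_0=0. \tag{1}$$

Here $w_t\in\mathbb R^{n_w}$ is the disturbance, $u_t$ the input, $y_t$ the measurement, and $z_t$ the performance output. Let $\mathbf P_{ik}:=C_i(\mathrm zI-A)^{-1}B_k+D_{ik}$.

**Assumption 1.** The plant (1) is network-structured on $\mathcal G$ [5, Def. 1], and $A$ is Schur stable.

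As in [5], a controller $\mathbf K=\mathbf Q(I+\mathbf P_{22}\mathbf Q)^{-1}$ is described by its Youla parameter $\mathbf Q\in\mathtt{NS}(\mathcal G)_{\rm stab}$. This set consists of the elements of $\mathcal{RH}_\infty$ that have a realization with the block sparsity prescribed by $\mathcal G$. We need only two of its properties:

- It is a real linear space, since scaling the output and connecting realizations in parallel, node by node, preserve the sparsity.
- It grows with the graph, since adding edges relaxes the sparsity.

The closed-loop map from $w$ to $z$ is

$$\mathbf F_{\mathbf Q}:=\mathbf P_{11}+\mathbf P_{12}\mathbf Q\mathbf P_{21}\in\mathcal{RH}_\infty .$$

The cost is either the output energy $J_2(w,\mathbf Q):=\|F_{\mathbf Q}w\|_2^2$ or the peak output $J_\infty(w,\mathbf Q):=\|F_{\mathbf Q}w\|_\infty$. These are the costs of [5], where the symbol $\|\cdot\|_2$ itself denotes the squared norm.

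Given a supergraph $\hat{\mathcal G}\supset\mathcal G$, an oracle $\hat{\mathbf Q}\in\mathtt{NS}(\hat{\mathcal G})_{\rm stab}$, and $q\in\{2,\infty\}$, the *spatial regret* is the supremum over disturbances

$$\operatorname{SpReg}_q(\mathbf Q,\hat{\mathbf Q}):=\sup_{\|w\|_q=1}\big[J_q(w,\mathbf Q)-J_q(w,\hat{\mathbf Q})\big]. \tag{2}$$

It is finite because both closed loops are stable. The design problem is

$$\min_{\mathbf Q}\ \operatorname{SpReg}_q(\mathbf Q,\hat{\mathbf Q})\quad\text{s.t.}\quad\mathbf Q\in\mathtt{NS}(\mathcal G)_{\rm stab}. \tag{3}$$

The optimal value of a problem means its infimum, whether or not it is attained.

## III. Main results

We begin with well-posedness, which will justify the sign constraint in the convex program.

**Theorem 1** ([5, Th. 1])**.** *Let Assumption 1 hold, let $\mathcal G\subset\hat{\mathcal G}$, and suppose that $\hat{\mathbf Q}$ solves*

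$$\min_{\mathbf Q}\ f(\mathbf Q)\quad\text{s.t.}\quad\mathbf Q\in\mathtt{NS}(\hat{\mathcal G})_{\rm stab}, \tag{4}$$

*where $f(\mathbf Q)$ is $\|\mathbf F_{\mathbf Q}\|^2_{\mathcal H_2}$ or $\|\mathbf F_{\mathbf Q}\|^2_{\mathcal H_\infty}$ if $q=2$, and $\|\mathbf F_{\mathbf Q}\|_{\mathcal L_1}$ if $q=\infty$. Then every $\mathbf Q\in\mathtt{NS}(\mathcal G)_{\rm stab}$ satisfies $\operatorname{SpReg}_q(\mathbf Q,\hat{\mathbf Q})\ge0$.*

Appendix B contains the proof.

### A. Convex reformulation of (3) with $q=2$

The following lemma converts a bound on the regret into a matrix inequality.

**Lemma 1.** *Let $\mathbf F,\hat{\mathbf F}\in\mathcal{RH}_\infty$ have $n_w$ columns, let $\mathbf\Psi:=\mathbf F^*\mathbf F-\hat{\mathbf F}^*\hat{\mathbf F}$ on the unit circle, and let $\lambda\in\mathbb R$. The following are equivalent:*

*(i) $\|Fw\|_2^2-\|\hat Fw\|_2^2\le\lambda\|w\|_2^2$ for every disturbance $w$ of finite energy;*

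*(ii) $\mathbf\Psi(e^{j\omega})\preceq\lambda I$ for every $\omega\in\Omega$.*

The positive-part argument that proves it is in Appendix A. Taking the least admissible $\lambda$ in (i) and in (ii) recovers the formula of [5, Lemma 1]:

$$\sup_{\|w\|_2=1}\big[\|Fw\|_2^2-\|\hat Fw\|_2^2\big]=\max_{\omega\in\Omega}\lambda_{\max}\big(\mathbf\Psi(e^{j\omega})\big). \tag{5}$$

We can now derive the main theorem, with the meaning of equivalence made explicit.

**Theorem 2** ([5, Th. 2])**.** *Let Assumption 1 hold, let $\mathcal G\subset\hat{\mathcal G}$ and $q=2$, and suppose that $\hat{\mathbf Q}$ solves (4). Then (3) is equivalent to the convex program*

$$\begin{aligned}\min_{\lambda,\mathbf Q}\quad&\lambda\\ \text{s.t.}\quad&\mathbf Q\in\mathtt{NS}(\mathcal G)_{\rm stab},\qquad\lambda>0,\\ &\begin{bmatrix}I&\mathbf F_{\mathbf Q}\\ \mathbf F_{\mathbf Q}^*&\lambda I+\mathbf F_{\hat{\mathbf Q}}^*\mathbf F_{\hat{\mathbf Q}}\end{bmatrix}(e^{j\omega})\succeq0\qquad\forall\omega\in\Omega .\end{aligned} \tag{6}$$

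*More precisely, every $\mathbf Q\in\mathtt{NS}(\mathcal G)_{\rm stab}$ satisfies*

$$\operatorname{SpReg}_2(\mathbf Q,\hat{\mathbf Q})=\inf\{\lambda:(\lambda,\mathbf Q)\text{ is feasible for (6)}\}. \tag{7}$$

*The two problems therefore have the same optimal value $\lambda^\star\ge0$. If $\lambda^\star>0$, then $\mathbf Q$ solves (3) if and only if $(\lambda^\star,\mathbf Q)$ solves (6). If $\lambda^\star=0$, then $\mathbf Q$ solves (3) if and only if $(\lambda,\mathbf Q)$ is feasible for every $\lambda>0$.*

*Proof.* The block matrix is affine in $(\lambda,\mathbf Q)$ and $\mathtt{NS}(\mathcal G)_{\rm stab}$ is a linear space, so (6) is convex.

Fix $\mathbf Q\in\mathtt{NS}(\mathcal G)_{\rm stab}$, and take $\mathbf F=\mathbf F_{\mathbf Q}$ and $\hat{\mathbf F}=\mathbf F_{\hat{\mathbf Q}}$ in Lemma 1. The Schur complement of the identity block in (6) is $\lambda I-\mathbf\Psi$. Hence $(\lambda,\mathbf Q)$ is feasible exactly when

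$$\lambda>0\quad\text{and}\quad\lambda\ge\operatorname{SpReg}_2(\mathbf Q,\hat{\mathbf Q}).$$

The regret is nonnegative by Theorem 1, which gives (7) and the remaining assertions. ∎

The Schur complement step is the same as in [5]. The simplification lies in the proofs of the two results it uses.

**Remark 1.** The proofs of Lemma 1 and Theorem 1 use only that the closed-loop maps lie in $\mathcal{RH}_\infty$ and that the oracle is optimal in a class containing the controller. They therefore also apply to the nested classes of stabilizing controllers considered in [6].

## IV. An example

The proof of well-posedness in [5, App. B] passes through a stronger claim: some unit-norm disturbance costs the controller at least as much as the oracle. For an $\mathcal H_\infty$-optimal oracle, it takes a maximizer of the controller's cost. The following example shows that such a disturbance need not exist, which is why Appendix B works with suprema.

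Let $\mathcal G$ have two nodes and only self-loops, let $\hat{\mathcal G}$ be complete, and consider the decoupled plant with signals in $\mathbb R^2$

$$x_{t+1}=u_t,\qquad z_t=w_t+u_t-x_t,\qquad y_t=w_t .$$

Then $\mathbf F_{\mathbf Q}=I+(1-\mathrm z^{-1})\mathbf Q$, which equals $I$ at $\mathrm z=1$ for every stable $\mathbf Q$. Thus $\|\mathbf F_{\mathbf Q}\|_{\mathcal H_\infty}\ge1$, and $\hat{\mathbf Q}=0$ is an $\mathcal H_\infty$-optimal oracle. For $\mathbf Q=-\frac12I$ we obtain

$$\mathbf F_{\mathbf Q}=\tfrac12(1+\mathrm z^{-1})I,\qquad\mathbf\Psi(e^{j\omega})=-\sin^2(\omega/2)\,I .$$

Every nonzero finite-energy disturbance has $J_2(w,\mathbf Q)-J_2(w,\hat{\mathbf Q})=\langle\mathbf w^*\mathbf\Psi\mathbf w\rangle<0$. Nevertheless, (5) gives $\operatorname{SpReg}_2(\mathbf Q,\hat{\mathbf Q})=0$, in agreement with Theorem 1. The example also shows that the case $\lambda^\star=0$ of Theorem 2 occurs.

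## V. Conclusion

For stable networked plants and $\mathcal H_2$- or $\mathcal H_\infty$-optimal oracles, the convex reformulation of spatial regret with $q=2$ follows from time invariance, a trace identity for the positive part, and a Schur complement. The argument relies on the cost being quadratic, so it gives no exact reformulation for $q=\infty$.

## Appendix

### A. Proof of Lemma 1

The function $\mathbf\Pi:=\mathbf\Psi-\lambda I$ is Hermitian, continuous, and conjugate-symmetric, because $\mathbf F$ and $\hat{\mathbf F}$ are stable and have real coefficients. For $w\in\ell_2(\mathbb Z)$, put $g(w):=\langle\mathbf w^*\mathbf\Pi\mathbf w\rangle$. By Plancherel's theorem, (i) says that $g(w)\le0$ whenever $w$ vanishes for $t<0$. Hence (ii) implies (i).

Now assume (i). A delay multiplies $\mathbf w$ by a scalar of modulus one and so leaves $g$ unchanged. Thus $g\le0$ on all finitely supported signals. These are dense, and $g$ is continuous since $\mathbf\Pi$ is bounded, so $g\le0$ on all of $\ell_2(\mathbb Z)$.

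The pointwise positive part $\mathbf\Pi_+$ is again continuous and conjugate-symmetric. Its columns are therefore the transforms of real signals $w^1,\dots,w^{n_w}\in\ell_2(\mathbb Z)$, and

$$0\ \ge\ \sum_{k=1}^{n_w}g(w^k)=\big\langle\operatorname{Trace}[\mathbf\Pi_+\mathbf\Pi\,\mathbf\Pi_+]\big\rangle=\big\langle\operatorname{Trace}[\mathbf\Pi_+^3]\big\rangle .$$

The last integrand is continuous and nonnegative, so it vanishes at every frequency. Hence $\mathbf\Pi_+=0$, which is (ii). ∎

### B. Proof of Theorem 1

Let $R:=\operatorname{SpReg}_q(\mathbf Q,\hat{\mathbf Q})$. By (2), every disturbance with $\|w\|_q=1$ satisfies

$$J_q(w,\mathbf Q)\le J_q(w,\hat{\mathbf Q})+R. \tag{8}$$

For the $\mathcal H_2$ criterion, sum (8) over the $n_w$ unit impulses at time zero. For the other two criteria, take the supremum over $w$. This gives

$$f(\mathbf Q)\le f(\hat{\mathbf Q})+cR,$$

with $c=n_w$ in the first case and $c=1$ otherwise. Since $\mathbf Q$ is feasible for (4), we also have $f(\hat{\mathbf Q})\le f(\mathbf Q)$. Hence $R\ge0$.

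For completeness, we check that these sums and suprema equal $f$. For $\mathcal H_2$ this is Plancherel's theorem, and for $\mathcal H_\infty$ it is (5) with $\hat{\mathbf F}=0$. For $\mathcal L_1$, the triangle inequality gives $\|Fw\|_\infty\le\|\mathbf F\|_{\mathcal L_1}$ when $\|w\|_\infty=1$. Conversely, choosing $w_{T-t}(k)=\pm1$ to match the sign of $F_{ik}(t)$ for $0\le t\le T$ gives $(Fw)_T(i)=\sum_k\sum_{t\le T}|F_{ik}(t)|$, whose supremum over $i$ and $T$ is $\|\mathbf F\|_{\mathcal L_1}$. ∎
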